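\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eS}{\epsilon_{\rm S}}
\newcommand{\eF}{\epsilon_{\cF}}
\newcommand{\eFF}{\epsilon_{\cF,\cF}}
\newcommand{\Sub}{\mathrm{SubOpt}}
\newcommand{\tR}{\widetilde{R}}

\title{A Short Proof that Offline Reinforcement Learning\\ Recovers the Dynamic VCG Mechanism}
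\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who does not know how a market evolves can still try to learn a dynamic Vickrey--Clarke--Groves (VCG) mechanism from logged data. Lyu, Wang, Kolar and Yang gave an algorithm for this task under general function approximation. Their main theorem bounds the losses in welfare, agent utility and seller utility, and establishes approximate individual rationality and truthfulness. We give a self-contained proof of its finite-sample form in about two pages. One elementary moment inequality controls both sampling and optimization, one telescoping sum analyzes both critics, and one accounting identity compares the learned mechanism with VCG. The constants in the bounds are the same or smaller. The printed statement needs a corrected covering radius and a convention for evaluating mixtures, and we show by example that neither repair can be omitted.
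\end{abstract}

\section{Introduction}

The VCG mechanism maximizes reported welfare and charges each agent for the loss that the agent imposes on everyone else \citep{vickrey,clarke,groves}. When allocations are made over time in a Markov decision process (MDP), welfare and prices are expressed through values of policies. They can therefore be estimated by offline reinforcement learning (RL). \citet{lyu} did so with optimistic and pessimistic soft policy iteration, and showed that the properties of VCG survive approximately without uniform data coverage. Their result is Theorem~4.1 of their paper, stated precisely as Theorem~D.1.

Their proof is long. Its concentration step follows \citet{gyorfi} through a ghost sample, a relative deviation theorem, random signs and Bernstein's inequality. Its RL step imports an induced MDP, a value-difference lemma and mirror descent lemmas. The economic guarantees are then derived one at a time for each pricing rule. We give a direct proof in which the only tail bound is Markov's inequality.

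\medskip\noindent\textbf{Related Works.}
\citet{kandasamy} learned VCG mechanisms from bandit feedback. They decomposed agent and seller regret into welfare and price errors, and used upper or lower estimates to favor either side. Our accounting is a compact version of that idea and of the decompositions in \citet{lyu}. \citet{qiu} and \citet{leon} study online learning of dynamic VCG mechanisms.

On the RL side, the loss is due to \citet{antos} and pessimistic soft policy iteration to \citet{xie}. We keep the latter's idea of comparing the critic with an approximation of the true $Q$-function. The telescoping identity appears in \citet{cai} and \citet{jin}, and \citet{li} use it to separate actor error from critic error. The regret calculation is the usual one for exponential weights \citep{freund,evendar}. Exponential moment bounds for the square loss are classical \citep{zhang}.

The closest later analyses are those of \citet{cheng}, \citet{nguyen} and \citet{ren}. In particular, \citet{nguyen} use Freedman's inequality with a cover and obtain a faster rate for the regularized critic, under sup-norm approximation assumptions. These papers bound the suboptimality of a pessimistic learner, which corresponds to the first of the five claims below. We know of no other proof of the whole theorem.

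\medskip\noindent\textbf{Our Contributions.}
The tools we use are standard. Our contribution is to reduce the theorem to very few of them.
\begin{enumerate}
\item Concentration and the actor's regret both follow in a few lines from
\begin{equation}\label{eq:mgf}
\log\EE e^{Y}\le \EE Y+\EE Y^2\qquad\text{whenever }|Y|\le1,
\end{equation}
which holds because $e^y\le1+y+y^2$ on $[-1,1]$ and $\log(1+x)\le x$.
\item Optimism and pessimism differ by a sign, and one estimate serves for both policy evaluation and policy optimization.
\item Individual rationality and the agent's suboptimality bound are the same inequality. The seller's bound follows from the same identity, because payments cancel.
\end{enumerate}
The complete proof is in Appendices~\ref{app:main}--\ref{app:conc} and invokes no result from the works above.

\medskip\noindent\textbf{Notations.}
We write $[m]=\{1,\dots,m\}$. The signs $+$ and $-$ stand for the options $\mathtt{OPT}$ and $\mathtt{PES}$ of \citet{lyu}, and for $\pm1$ in formulas. The symbol $\widetilde{\mathcal O}$ hides logarithmic factors, including logarithms of covering numbers.

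\section{Background and Preliminaries}

\noindent\textbf{Episodic MDP.}
The state and action spaces $\cS,\cA$ are finite, the horizon is $H$, and every episode starts at $s_1=s_0$. A \emph{policy} $\pi=(\pi_h)_{h\in[H]}$ is Markov and possibly randomized. For a reward function $r=(r_h)_{h\in[H]}$, let $V^\pi(r)=\EE_\pi\sum_hr_h(s_h,a_h)$ and let $Q^\pi_h$ be the corresponding action-value function. An optimal policy is denoted by $\pi_r^*$ and its value by $V^*(r)$. For $g:\cS\times\cA\to\mathbb R$, put
\begin{gather*}
g(s,\pi_h)=\sum_a\pi_h(a|s)g(s,a),\qquad \|g\|_{\pi,h}^2=\EE_\pi\, g(s_h,a_h)^2,\\
(\cT^\pi_{h,r}g)(s,a)=r_h(s,a)+\EE[g(s_{h+1},\pi_{h+1})\mid s_h=s,a_h=a].
\end{gather*}

\noindent\textbf{Dynamic Mechanism as an MDP.}
The seller chooses the actions and has a reward function $r_0$ with values in $[-R_{\max},R_{\max}-n]$. Each of the $n\ge1$ agents has a reward function $r_i$ and reports a function $\widetilde r_i$, both with values in $[0,1]$. Set
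\[
R=\sum_{j=0}^nr_j,\qquad R_{-i}=R-r_i,\qquad \tR_{-i}=r_0+\sum_{j\in[n]\setminus\{i\}}\widetilde r_j,\qquad B=HR_{\max}.
\]
Since the seller's range is nonempty, $B\ge1/2$. Let $\cR$ consist of $R$ and of $R_{-i}$, $\tR_{-i}$ and $r_i+\tR_{-i}$ for $i\in[n]$. It has at most $4n$ members, each bounded in absolute value by $R_{\max}$.

\subsection{A Dynamic VCG Mechanism}

Under a policy $\pi$ and prices $p_1,\dots,p_n$, agent $i$ has utility $U_i^\pi(p_i)=V^\pi(r_i)-p_i$, and the seller has utility $V^\pi(r_0)+\sum_ip_i$. Given truthful reports, VCG implements $\pi^*_R$ and charges $V^*(R_{-i})-V^{\pi_R^*}(R_{-i})$. Agent $i$ is then left with utility $V^*(R)-V^*(R_{-i})$.

\medskip\noindent\textbf{Performance Metrics.}
For a mechanism that implements $\pi$, let $\Sub=V^*(R)-V^\pi(R)$. Let $\Sub_i$ be participant $i$'s utility under VCG minus that participant's utility under the mechanism, where $i=0$ is the seller.

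\subsection{Offline Episodic RL with General Function Approximation}

For each $h$, the data contain $K$ independent transitions $(s_h^\tau,a_h^\tau,s_{h+1}^\tau)$ drawn under a behavior policy $\mu$, along with the reported rewards. The functions in $\cR$ are fixed before the data are drawn. The learner uses a class $\cF=\cF_1\times\dots\times\cF_H$, where functions in $\cF_h$ are bounded in absolute value by $(H-h+1)R_{\max}$. We set $f_{H+1}=0$.

\begin{assumption}[Approximate Realizability]\label{as:real}
For each $r\in\cR$ and policy $\pi$, some $f^*\in\cF$ satisfies $\|f_h^*-Q_h^\pi\|_{\nu,h}^2\le\eF$ for all $h$ and all policies $\nu$.
\end{assumption}

\begin{assumption}[Approximate Completeness]\label{as:comp}
For all $r\in\cR$, $f\in\cF$, $h\in[H]$ and policies $\pi$, we have $\inf_{g\in\cF_h}\|g-\cT^\pi_{h,r}f_{h+1}\|_{\mu,h}^2\le\eFF$.
\end{assumption}

When $r$ and $\pi$ are understood, we write $\Delta_hf=f_h-\cT^\pi_{h,r}f_{h+1}$ for the Bellman residual.

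\begin{definition}[Distribution Shift Coefficient]
$C_r^\pi(\nu)$ is the least $C\ge0$ such that $\|\Delta_hf\|_{\nu,h}^2\le C\|\Delta_hf\|_{\mu,h}^2$ for all $f\in\cF$ and $h\in[H]$. It is $\infty$ if there is no such $C$.
\end{definition}

The coefficient $C^\pi(\nu)$ of \citet{lyu} also takes a maximum over rewards, so it is at least as large. Each claim below uses the assumptions only for the rewards that occur in that claim.

\section{Offline RL for VCG}\label{sec:alg}

We restate the algorithm of \citet{lyu}, using a sign $\zeta$ to cover both of its variants.

\subsection{Policy Evaluation and Soft Policy Iteration}

Given a reward $r$ and a policy $\pi$, define
\begin{align*}
\cL_h(g;f)&=\frac1K\sum_{\tau=1}^K\bigl(g(s_h^\tau,a_h^\tau)-r_h(s_h^\tau,a_h^\tau)-f_{h+1}(s_{h+1}^\tau,\pi_{h+1})\bigr)^2,\\
\cE_h(f)&=\cL_h(f_h;f)-\inf_{g\in\cF_h}\cL_h(g;f)\ \ge0.
\end{align*}
The \emph{critic} with sign $\zeta$ returns a maximizer $f\in\cF$ of
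\begin{equation}\label{eq:critic}
\zeta f_1(s_0,\pi_1)-\lambda\sum_{h=1}^H\cE_h(f),
\end{equation}
and the value estimate $G_r^\zeta(\pi)=f_1(s_0,\pi_1)$. As in the original algorithm, maximizers are taken to exist and are selected deterministically.

The \emph{actor} starts from the uniform policy $\pi^{(1)}$ and sets
\[
\pi_h^{(t+1)}(a|s)\propto\pi_h^{(t)}(a|s)\exp\bigl(\eta f_h^{(t)}(s,a)\bigr),
\]
where $f^{(t)}$ is the critic's answer for $(r,\pi^{(t)},\zeta)$. Its \emph{output} $\pi_r^\zeta$ draws $t$ uniformly from $[T]$ and follows $\pi^{(t)}$ for the whole episode. Thus its value is the average value of the iterates.

\subsection{Allocation and Prices}

Fix signs $\zeta_1,\zeta_2$. With $\tR=\widetilde r_i+\tR_{-i}$ the total reported reward, the mechanism implements $\pi^-_{\tR}$ and charges
\begin{equation}\label{eq:price}
p_i=G^{\zeta_1}_{\tR_{-i}}\bigl(\pi^{\zeta_1}_{\tR_{-i}}\bigr)-G^{\zeta_2}_{\tR_{-i}}\bigl(\pi^-_{\tR}\bigr).
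\end{equation}

This formula applies the critic to mixtures, although the critic and the shift coefficient are defined only for Markov policies. \citet{lyu} leave this step implicit. We allow any fixed rule that represents an output $\pi$ by a finite list of policies whose average value is $V^\pi(r)$ for every $r$. We define $G_r^\zeta(\pi)$ and $c_r(\pi)$ as the averages of $G_r^\zeta(\nu)$ and $\sqrt{C_r^\nu(\nu)}$ over the policies $\nu$ in the list. There are two natural rules.
\begin{itemize}
\item[(I)] The list consists of the $T$ \emph{iterates}.
\item[(M)] The list consists of one \emph{Markov} policy, given by the conditional law of $a_h$ given $s_h$ under the mixture. By induction on $h$, it has the same state--action marginals as the mixture.
\end{itemize}
Rule (I) can be computed from the data, whereas (M) generally depends on the unknown transitions. Our proof covers both. The quantity $c_r(\pi)$ plays the role of $\sqrt{C^\pi(\pi)}$ in \citet{lyu}.

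\section{Main Results}\label{sec:main}

Let $\Pi$ be a fixed class containing every policy that can be passed to the critic, for any data and reports. This is the role of $\Pi_{\rm SPI}$ in \citet{lyu}. Let $\cN_\infty(\rho,\cF)$ and $\cN_{\infty,1}(\rho,\Pi)$ be the covering numbers at radius $\rho$ for the distances $\max_{h,s,a}|f_h(s,a)-f_h'(s,a)|$ and $\max_{h,s}\|\pi_h(\cdot|s)-\pi_h'(\cdot|s)\|_1$. Given $\delta\in(0,1)$, choose any $\rho>0$ and any
\begin{equation}\label{eq:eS}
\eS\ge\frac{32B^2}K\log\frac{8nH\,\cN_\infty(\rho,\cF)\,\cN_{\infty,1}(\rho/B,\Pi)}\delta+140B\rho .
\end{equation}
With $\epsilon=\eS+3\eF$, the parameters are
\begin{equation}\label{eq:par}
\lambda=\Bigl(\frac{R_{\max}}{H^2\epsilon^2}\Bigr)^{1/3},\qquad \eta=\sqrt{\frac{\log|\cA|}{2B^2T}}.
\end{equation}
The bounds are built from three error terms:
\begin{gather*}
\omega=2HB\sqrt{\frac{2\log|\cA|}T},\qquad \alpha=\sqrt{\eF}+2(B\epsilon)^{1/3},\\
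\beta=H\Bigl(2(B\epsilon)^{1/3}+\sqrt{8\eS+12\eF+3\eFF}\Bigr).
\end{gather*}
For the iterates $\pi^{(t)}$ of the run with reward $r$ and sign $\zeta$, let $\kappa_r^\zeta=\frac1T\sum_t\sqrt{C_r^{\pi^{(t)}}(\pi_r^*)}$. For the optimistic run, also let $\bar c_r=\frac1T\sum_t\sqrt{C_r^{\pi^{(t)}}(\pi^{(t)})}$. Finally, put
\[
W_r^-=\omega+\alpha+\beta\kappa_r^-,\qquad W_r^+=\omega+\beta(\kappa_r^++\bar c_r).
\]

We write $\check\pi=\pi_R^-$ for the allocation when everyone is truthful. When the other agents' reports are arbitrary, $(\widetilde\pi,\widetilde p_i)$ denotes the allocation and price if agent $i$ is truthful, and $(\pi',p_i')$ those after a misreport by $i$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:real} and~\ref{as:comp} and the choices \eqref{eq:eS}--\eqref{eq:par}, there is an event of probability at least $1-\delta$ on which all of the following hold for every $i\in[n]$. In claims 1--3, all agents are truthful.
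\begin{enumerate}
\item \emph{(Efficiency)} $\Sub\le W_R^-$.
\item \emph{(Agent suboptimality)}
\[
\Sub_i\le W_R^-+
\begin{cases}
2\alpha,&(\zeta_1,\zeta_2)=(-,+),\\
\beta\bigl(c_{R_{-i}}(\pi^+_{R_{-i}})+c_{R_{-i}}(\check\pi)\bigr),&(\zeta_1,\zeta_2)=(+,-).
\end{cases}
\]
\item \emph{(Seller suboptimality)}
\[
\Sub_0\le
\begin{cases}
\sum_{j=1}^n\bigl[W^-_{R_{-j}}+\beta\bigl(c_{R_{-j}}(\pi^-_{R_{-j}})+c_{R_{-j}}(\check\pi)\bigr)\bigr],&(\zeta_1,\zeta_2)=(-,+),\\[2pt]
\sum_{j=1}^n\bigl[W^+_{R_{-j}}+2\alpha\bigr],&(\zeta_1,\zeta_2)=(+,-).
\end{cases}
\]
\item \emph{(Individual rationality)}
\[
-U_i^{\widetilde\pi}(\widetilde p_i)\le W^-_{r_i+\tR_{-i}}+
\begin{cases}
2\alpha,&(\zeta_1,\zeta_2)=(-,+),\\
\beta\bigl(c_{\tR_{-i}}(\pi^+_{\tR_{-i}})+c_{\tR_{-i}}(\widetilde\pi)\bigr),&(\zeta_1,\zeta_2)=(+,-).
\end{cases}
\]
\item \emph{(Truthfulness)} For every misreport by agent $i$,
\[
U_i^{\pi'}(p_i')-U_i^{\widetilde\pi}(\widetilde p_i)\le W^-_{r_i+\tR_{-i}}+\alpha+
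\begin{cases}
\beta\,c_{\tR_{-i}}(\pi'),&\zeta_2=+,\\
\beta\,c_{\tR_{-i}}(\widetilde\pi),&\zeta_2=-.
\end{cases}
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. We first explain how the statement matches Theorem~D.1 of \citet{lyu}.

\medskip\noindent\textbf{Dependence on $\cF$ and $\Pi$.}
The original choice is $\eS=5136B^4L/K$, where
\[
L=\log\bigl(56nH\,\cN_\infty(19B^3/K,\cF)\,\cN_{\infty,1}(19B^2/K,\Pi)/\delta\bigr)>4.
\]
It satisfies \eqref{eq:eS} with $\rho=19B^3/K$, because $32B^2L+2660B^4\le(128+665)B^4L$.

Here we have corrected a misprint. The policy radius is printed as $19B^4/K$, which is the function radius multiplied by $B$. The concentration lemma of \citet{lyu} divides by $B$, as we do. With the printed radius, even claim 1 is false (Appendix~\ref{app:radius}).

\medskip\noindent\textbf{Dependence on the number of trajectories $K$.}
If $\eF=\eFF=0$, the original $\eS$ gives the leading term $\widetilde{\mathcal O}(HB^{5/3}K^{-1/3})$ in $\beta$. Taking $\rho=B/K$ and equality in \eqref{eq:eS} improves this to $\widetilde{\mathcal O}(HBK^{-1/3})$.

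\medskip\noindent\textbf{Comparison to the original bounds.}
Expanding $W^\pm$ in claims 1, 2, 3 and 5 gives the original bounds term by term. Claim 5 now holds for all misreports at once, even those chosen after seeing the data. In claim 4, the original upper bounds on $-U_i^{\widetilde\pi}(\widetilde p_i)$ are, with $r=\tR_{-i}$,
\begin{align}
&2\omega+3\alpha+\beta\bigl(\kappa^-_{r_i+r}+\kappa_r^-+c_r(\pi_r^-)\bigr)&&\text{for }(-,+),\label{eq:old1}\\
&2\omega+2\alpha+\beta\bigl(\kappa^-_{r_i+r}+\kappa_r^++\bar c_r+c_r(\widetilde\pi)\bigr)&&\text{for }(+,-).\label{eq:old2}
\end{align}
Our bound improves on \eqref{eq:old1} under any rule. It improves on \eqref{eq:old2} under rule (I), where $c_r(\pi_r^+)=\bar c_r$. So under (I), Theorem~\ref{thm:main} yields every inequality of the original theorem.

Under (M), it yields every inequality except \eqref{eq:old2}, which is then false (Appendix~\ref{app:mixture}). At this point the original argument bounds the first term of \eqref{eq:price} from below, whereas individual rationality needs an upper bound.

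\section{Proof Sketch}

The excess square loss of one transition has second moment at most $16B^2$ times its mean. Inequality \eqref{eq:mgf} and a union bound therefore show that $\cE_h(f)$ is comparable to $\|\Delta_hf\|_{\mu,h}^2$. The rest of the proof is deterministic.

Comparing the critic's answer with an approximation of $Q^\pi$ shows that its residual is small, and that its estimate lies on the intended side of $V^\pi(r)$ up to $\alpha$. We sum the residual along the trajectories of a policy $\nu$. The choice $\nu=\pi$ bounds the evaluation error, and the choice $\nu=\pi_r^*$ bounds the optimization error.

A truthful agent's loss relative to VCG equals the welfare gap, minus the optimization gap of the problem without that agent, plus the evaluation error in the price. This identity gives claims 2--4. Claim 5 uses the fact that an agent cannot affect the first term of \eqref{eq:price}.

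\section{Discussion}

The economic part of the proof uses the learner only through Lemmas~\ref{lem:eval} and~\ref{lem:opt}. A sharper bound on evaluation or optimization therefore carries over to all five claims. One question we leave open is whether the covering number of $\Pi$, which may grow with $T$, can be avoided by a different algorithm that uses the same critic.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use three lemmas. The first, proved in Appendix~\ref{app:conc}, defines the event in the theorem. The other two are proved in Appendix~\ref{app:support}.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, for all $r\in\cR$, $\pi\in\Pi$, $f\in\cF$ and $h\in[H]$,
\[
\tfrac12\|\Delta_hf\|_{\mu,h}^2-2\eS-\tfrac32\eFF\ \le\ \cE_h(f)\ \le\ \tfrac32\|\Delta_hf\|_{\mu,h}^2+2\eS .
\]
\end{lemma}

\begin{lemma}\label{lem:eval}
On this event, for all $r\in\cR$, both signs $\zeta$, and the output $\pi$ of any run of the actor,
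\[
-\alpha\le\zeta\bigl(G_r^\zeta(\pi)-V^\pi(r)\bigr)\le\beta\,c_r(\pi).
\]
The same holds for every $\pi\in\Pi$, with $c_r(\pi)=\sqrt{C_r^\pi(\pi)}$.
\end{lemma}

\begin{lemma}\label{lem:opt}
On this event, $0\le V^*(r)-V^{\pi_r^\zeta}(r)\le W_r^\zeta$ for all $r\in\cR$ and both signs $\zeta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Claim 1 is Lemma~\ref{lem:opt} for the reward $R$. Now fix a truthful agent $i$. Take $r=R_{-i}$ for claims 2 and 3, and $r=\tR_{-i}$ for claims 4 and 5. Let $\pi=\pi^-_{r_i+r}$ be the allocation, $p_i$ the price, and $\pi_{-i}=\pi_r^{\zeta_1}$. Define two optimization gaps and a price error:
\[
w=V^*(r_i+r)-V^\pi(r_i+r),\qquad w_i=V^*(r)-V^{\pi_{-i}}(r),\qquad e_i=p_i-V^{\pi_{-i}}(r)+V^\pi(r).
\]
Since $V^\pi$ is linear in the reward,
\begin{equation}\label{eq:account}
\bigl[V^*(r_i+r)-V^*(r)\bigr]-U_i^\pi(p_i)=w-w_i+e_i .
\end{equation}
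Lemma~\ref{lem:opt} gives $0\le w\le W^-_{r_i+r}$ and $0\le w_i\le W_r^{\zeta_1}$. When $\zeta_2=-\zeta_1$, adding the bounds of Lemma~\ref{lem:eval} for the two terms of \eqref{eq:price} gives
\begin{equation}\label{eq:err}
-2\alpha\le\zeta_1e_i\le\beta\bigl(c_r(\pi_{-i})+c_r(\pi)\bigr).
\end{equation}

\smallskip\noindent\textbf{Individual Suboptimality and Individual Rationality.}
The left side of \eqref{eq:account} equals $\Sub_i$ when everyone is truthful. It is always at least $-U_i^\pi(p_i)$, because $r_i\ge0$. The right side is at most $w+e_i$, so \eqref{eq:err} gives claims 2 and 4.

\smallskip\noindent\textbf{Seller Suboptimality.}
Payments cancel in the sum of all utilities, so $\sum_{i=0}^n\Sub_i=w$. Hence
\[
\Sub_0=(1-n)w+\sum_{i=1}^n(w_i-e_i)\le\sum_{i=1}^n(w_i-e_i),
\]
and \eqref{eq:err} gives claim 3.

\smallskip\noindent\textbf{Truthfulness.}
A misreport by $i$ leaves the first term of \eqref{eq:price} unchanged. The gain from it is therefore
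\[
\bigl[V^{\pi'}(r_i+r)-V^\pi(r_i+r)\bigr]+\bigl[G_r^{\zeta_2}(\pi')-V^{\pi'}(r)\bigr]+\bigl[V^\pi(r)-G_r^{\zeta_2}(\pi)\bigr].
\]
The first bracket is at most $w$. By Lemma~\ref{lem:eval}, the other two sum to at most $\beta c_r(\pi')+\alpha$ if $\zeta_2=+$, and to at most $\alpha+\beta c_r(\pi)$ if $\zeta_2=-$. This is claim 5.
\end{proof}

\section{Supporting Lemmas}\label{app:support}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
By averaging over the list, it suffices to treat $\pi\in\Pi$. Take $f^*$ from Assumption~\ref{as:real}. The Bellman equation for $Q^\pi$ gives
\[
\Delta_hf^*=(f_h^*-Q_h^\pi)-\EE\bigl[(f_{h+1}^*-Q_{h+1}^\pi)(s_{h+1},\pi_{h+1})\mid s_h,a_h\bigr].
\]
Both terms have $\|\cdot\|_{\mu,h}$-norm at most $\sqrt{\eF}$. For the second, use Jensen's inequality and the policy that follows $\mu$ through step $h$ and $\pi$ afterwards. Lemma~\ref{lem:conc} then gives $\cE_h(f^*)\le6\eF+2\eS=2\epsilon$. Since the critic's answer $f$ maximizes \eqref{eq:critic},
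\begin{equation}\label{eq:basic}
0\le\lambda\sum_h\cE_h(f)\le\zeta\,(f_1-f_1^*)(s_0,\pi_1)+2\lambda H\epsilon .
\end{equation}
The lower bound of the lemma follows, because $\lambda H\epsilon=(B\epsilon)^{1/3}$ and $|f_1^*(s_0,\pi_1)-V^\pi(r)|\le\sqrt{\eF}$.

Since $|f_1-f_1^*|\le2B$, \eqref{eq:basic} also gives $\frac1H\sum_h\cE_h(f)\le2(B\epsilon)^{2/3}+2\epsilon$. By Lemma~\ref{lem:conc},
\[
\frac1H\sum_h\|\Delta_hf\|_{\mu,h}^2\le4(B\epsilon)^{2/3}+8\eS+12\eF+3\eFF\le(\beta/H)^2,
\]
so $\sum_h\|\Delta_hf\|_{\mu,h}\le\beta$ by Cauchy--Schwarz. For any policy $\nu$,
\[
\EE_\nu[\Delta_hf(s_h,a_h)]=\EE_\nu\bigl[f_h(s_h,a_h)-r_h(s_h,a_h)-f_{h+1}(s_{h+1},\pi_{h+1})\bigr].
\]
If $C_r^\pi(\nu)$ is finite, this is at most $\sqrt{C_r^\pi(\nu)}\,\|\Delta_hf\|_{\mu,h}$ in absolute value. Summing over $h$ and shifting the index in the last term gives
\begin{equation}\label{eq:master}
\Bigl|\,G_r^\zeta(\pi)-V^\nu(r)+\sum_h\EE_\nu\bigl[f_h(s_h,a_h)-f_h(s_h,\pi_h)\bigr]\Bigr|\le\beta\sqrt{C_r^\pi(\nu)},
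\end{equation}
which is trivial if the coefficient is infinite. For $\nu=\pi$ the sum vanishes, and the upper bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
The lower bound holds because no iterate has value above $V^*(r)$. For the upper bound, we first show that for all $h,s,a$,
\begin{equation}\label{eq:hedge}
\frac1T\sum_{t=1}^T\bigl[f_h^{(t)}(s,a)-f_h^{(t)}(s,\pi_h^{(t)})\bigr]\le4\eta B^2=\omega/H .
\end{equation}
The left side is at most $2B$, and it is zero if $|\cA|=1$, so we may assume $0<\eta B\le1$. Applying \eqref{eq:mgf} to the normalizing constant of the actor's update gives
\[
\log\pi_h^{(t+1)}(a|s)-\log\pi_h^{(t)}(a|s)\ge\eta\bigl[f_h^{(t)}(s,a)-f_h^{(t)}(s,\pi_h^{(t)})\bigr]-\eta^2B^2 .
\]
Summed over $t$, the left side is at most $\log|\cA|=2\eta^2B^2T$. This proves \eqref{eq:hedge}.

Now average \eqref{eq:master} over $\pi=\pi^{(t)}$, with $\nu=\pi_r^*$. By \eqref{eq:hedge},
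\[
V^*(r)-\frac1T\sum_tG_r^\zeta(\pi^{(t)})\le\omega+\beta\kappa_r^\zeta .
\]
By Lemma~\ref{lem:eval}, $\frac1T\sum_t\bigl[G_r^\zeta(\pi^{(t)})-V^{\pi^{(t)}}(r)\bigr]$ is at most $\alpha$ if $\zeta=-$, and at most $\beta\bar c_r$ if $\zeta=+$. Adding the two bounds proves the lemma.
\end{proof}

\section{Concentration Analysis}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $r,h,f,\pi$. For a transition $(s,a,s')$ at step $h$, let $y=r_h(s,a)+f_{h+1}(s',\pi_{h+1})$. Its conditional mean given $(s,a)$ is $m=\cT^\pi_{h,r}f_{h+1}$. With $f_h$ and $m$ evaluated at $(s,a)$, put
\[
X=(f_h-y)^2-(m-y)^2=(f_h-m)(f_h+m-2y).
\]
Since $f_h,m,y\in[-B,B]$, we have
\[
|X|\le4B^2,\qquad \EE X=\|f_h-m\|_{\mu,h}^2,\qquad \EE X^2\le16B^2\,\EE X .
\]
Thus \eqref{eq:mgf} with $Y=\pm X/(32B^2)$ gives
\[
\EE\exp\Bigl(\frac{\pm(X-\EE X)-\frac12\EE X}{32B^2}\Bigr)\le1 .
\]
Let $\bar X$ be the average of $X$ over the $K$ samples. By independence and Markov's inequality, for any $\ell>0$,
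\begin{equation}\label{eq:dev}
|\bar X-\EE X|-\tfrac12\EE X\le32B^2\ell/K
\end{equation}
with probability at least $1-2e^{-\ell}$.

The two covers split $\cF\times\Pi$ into at most $\cN_\infty(\rho,\cF)\,\cN_{\infty,1}(\rho/B,\Pi)$ cells. Fix one point in each cell, and let $\ell$ be the logarithm in \eqref{eq:eS}. By a union bound, with probability at least $1-\delta$, \eqref{eq:dev} holds at all these points, for all $h$ and all $r\in\cR$.

Within a cell, $f_h$ varies by at most $2\rho$, while $y$ and $m$ each vary by at most $2\rho+B(2\rho/B)=4\rho$. The square function is $4B$-Lipschitz on $[-2B,2B]$, so $X$ varies by at most $4B(6\rho+8\rho)=56B\rho$. The left side of \eqref{eq:dev} then varies by at most $\frac52\cdot56B\rho=140B\rho$. It is therefore at most $\eS$ on all of $\cF\times\Pi$.

Because $\cF$ is a product, we may replace $f_h$ by any $g\in\cF_h$ without changing $y$ or $m$. Hence
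\[
\tfrac12\|g-m\|_{\mu,h}^2-\eS\le\cL_h(g;f)-\cL_h(m;f)\le\tfrac32\|g-m\|_{\mu,h}^2+\eS\qquad\text{for all }g\in\cF_h .
\]
By Assumption~\ref{as:comp}, the infimum of the middle expression over $g$ lies in $[-\eS,\ \frac32\eFF+\eS]$. Subtracting this infimum from the case $g=f_h$ proves the lemma.
\end{proof}

\section{Necessity of the Two Repairs}

These examples justify the remarks in Section~\ref{sec:main} and are not used in the proof. Both have $n=1$, $H=2$, $\cA=\{0,1\}$, $\delta=1/2$, and zero rewards at step 1. In both, $\cF_2$ contains the step-2 rewards of $\cR$, and every step-1 Bellman backup is a constant in $\cF_1$. Hence $\eF=\eFF=0$.

\subsection{The Printed Covering Radius}\label{app:radius}

Let $B$ be a large integer and $K=B^3$. The second state is uniform on $\cS$, whatever the first action. Take $|\cS|\ge2K$ so large that the $K$ sampled second states are distinct with probability above $1/2$. We work on that event and call the set of these states $D$.

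Let $r_1=0$ and $r_{0,2}(s,a)=-Ba/2$. The behavior policy always plays $0$. It is optimal and we take it as $\pi_R^*$, so $\kappa_R^-\le1$. The class $\cF_1$ consists of the constants in $[-B,B]$. The class $\cF_2$ consists of $r_{0,2}$ and, for each $K$-element set $Z\subset\cS$, the function
\[
g_Z(s,a)=\begin{cases}-1-a,&s\in Z,\\-1+a,&s\notin Z.\end{cases}
\]

The printed radii give $\cN_\infty(19,\cF)\le2B$ and $\cN_{\infty,1}(19B,\Pi)=1$, so $B\le\eS=\mathcal O(B\log B)$. For large $B$ we then have $1/B\le\lambda\le1/2$, and claim 1 would give $\Sub\le\omega+\mathcal O(B^{2/3}\log^{1/3}B)$ for every $T$.

Given $f_2$, let $\bar y$ be the average of $f_2(s,\pi_2)$ over $D$. The pessimistic critic takes $f_1=\bar y-1/(2\lambda)$, so it chooses $f_2$ to minimize $\bar y+\lambda\cE_2(f)$. Every $g_Z$ has $\cE_2=1$, and $g_D$ is the unique best among them. By induction, $\pi_2^{(t)}(1|s)$ has a common value $q_t$ on $D$, and the critic compares $-Bq_t/2$ for $r_{0,2}$ with $-1-q_t+\lambda$ for $g_D$. It can choose $r_{0,2}$ only if $q_t\ge1/B$.

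Either choice lowers the log-odds of action $1$ on $D$ by at least $\eta$. So $r_{0,2}$ is chosen at most $1+\eta^{-1}\log B$ times. Outside $D$, the log-odds at iteration $t$ are therefore at least
\[
\eta(t-1)-(B/2+1)(\eta+\log B).
\]
Let $T\to\infty$ with $B$ fixed. Then $\eta T\to\infty$, so outside $D$ the output plays action $1$ with probability tending to one. Thus $\liminf\Sub\ge B/4$ while $\omega\to0$, which contradicts the claimed bound for large $B$.

\subsection{The Printed Individual Rationality Bound under Rule (M)}\label{app:mixture}

Take one state, $R_{\max}=2$, and a fixed $T\ge2$ with $2\omega<1$. Let $r_{0,2}(a)=r_{1,2}(a)=\gamma a$. The behavior policy plays $0$ and then $1$, so the data are deterministic. Put
\[
q_k=\frac1{1+e^{-\gamma\eta k}},\qquad \bar q=\frac1T\sum_{k=0}^{T-1}q_k .
\]
Choose $\gamma\in(0,1/2]$ such that $\bar q\ne q_k$ for all integers $k\ge0$. This excludes only countably many values, since each $\bar q-q_k$ is analytic in $\gamma$ and has a nonzero limit as $\gamma\to\infty$. Let $\cF_2=\{a\mapsto\gamma a,\ a\mapsto2\gamma a\}$. Let $\cF_1$ consist of the constants in $[0,1]$ and one more function $g$, with $g(0)=\gamma\bar q$ and $g(1)=4$. As $K\to\infty$, the original choice of $\eS$ gives $\alpha,\beta\to0$ and $\lambda\to\infty$.

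Consider a policy with $\pi_2(1)\ge1/2$ and $\pi_2(1)\ne\bar q$. The residual of $g$ is nonzero on the data for both choices of $f_2$. Every other residual attains its largest absolute value on the data. Hence $C_r^\pi(\nu)$ is finite for all $\nu$ and $r\in\cR$. Moreover, for large $\lambda$, either critic returns a constant $f_1$ and the correct $f_2$.

By induction, for large $K$ all iterates are uniform at step 1. At step 2 they play action $1$ with probability $q_{t-1}$ for the reward $r_0$, and $q_{2t-2}$ for $r_0+r_1$. The latter probabilities average to more than $\bar q$. So every coefficient in \eqref{eq:old2} is finite and independent of $K$, and \eqref{eq:old2} tends to $2\omega<1$.

However, rule (M) represents $\pi_{r_0}^+$ by a policy with $\pi_2(1)=\bar q$. For this policy, the pair $(g,\ a\mapsto\gamma a)$ has zero penalty, so $G_{r_0}^+(\pi_{r_0}^+)\ge2$. The true $Q$-function always has zero penalty here, so $G_{r_0}^-(\widetilde\pi)\le\gamma$. The truthful agent's utility is thus at most $\gamma-2+\gamma\le-1$, which violates \eqref{eq:old2}.

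\end{document}
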